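# Accelerated Folding for Parametric Time Petri Nets: Exact Reachability, LTL, and Response-Time Synthesis for Slow-Finite Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias, Bae, Olarte, Ölveczky, and Petrucci proposed a folding method for parametric time Petri nets with inhibitor arcs (PITPNs), intended to make symbolic reachability analysis terminate when the parametric state-class graph is finite. We show that this guarantee needs a repair, and then weaken its hypothesis and strengthen its conclusion. We consider closed firing intervals, a concrete initial marking, and properties of markings.

Our method summarizes exactly, in linear arithmetic, all runs that fire only transitions with lower bound zero. It terminates on every *slow-finite* net. This class contains all nets with a finite parametric state-class graph, and also nets whose synthesis problem cannot be solved by exploring finitely many firing sequences. For slow-finite nets we compute the exact parameter sets for reachability, for full LTL over time-divergent runs, and for bounded response with a parametric deadline. In particular, their worst-case response times are computable piecewise affine functions of the parameters. In contrast, reachability of clock predicates and reachability within a parametric time bound are undecidable even when the parametric state-class graph is finite.

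**Keywords:** parametric time Petri nets, inhibitor arcs, folding, acceleration, parameter synthesis, response times

## 1. Introduction

In a time Petri net, each transition must fire within an interval measured from the moment it becomes enabled. *Parametric time Petri nets with inhibitor arcs* (PITPNs) [2] allow the endpoints of these intervals to be unknown, and allow the clock of a transition to be suspended and resumed. They are a natural model of preemptive systems whose timing is still being designed. The central task is to compute the parameter values for which a requirement holds.

Reachability is undecidable already for bounded nets with suspended clocks and no parameters [4]. The tool Roméo [3] therefore relies on semi-algorithms. Arias et al. [1] give PITPNs a semantics in rewriting logic with SMT and search it with *folding*: a symbolic state is discarded when an earlier one contains it. Their termination result [1, Section 5.2] states that this search is finite whenever the parametric state-class graph is finite. It leaves three issues open.

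- **The statement needs a repair.** The folding relation of [1] compares clock values, which can grow forever in a net with three state classes (Example 4.1).
- **The hypothesis is restrictive.** One polling loop with interval $[0,a]$ can violate it. No better folding relation helps, since the solutions then come from infinitely many firing sequences (Example 4.2).
- **The conclusion covers only reachability.** Timed properties are analyzed in [1] by adding a clock. This can require unbounded exploration even if the net has two state classes (Example 5.5). Timed model checking with folding is left there as future work.

This paper addresses all three. Call a transition *slow* if its lower bound is positive, and *fast* otherwise. A net is *slow-finite* if it has finitely many reachable markings and there is a number $B$ with the following property: for each parameter valuation, deleting at most $B$ state classes of the instantiated net leaves no path with more than $B$ slow firings. A net with a finite parametric state-class graph is slow-finite, because all its classes can be deleted.

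**Main theorem.** *Let $\mathcal N$ be a slow-finite PITPN with closed firing intervals, affine endpoints, and a concrete initial marking. Without knowing $B$, one can compute formulas of linear arithmetic that define exactly:*

1. *the valuations under which a given marking predicate is reachable;*
2. *the valuations under which all time-divergent runs satisfy a given LTL formula over marking predicates;*
3. *the pairs of a valuation and a deadline $b$ for which the bounded response $\phi\rightsquigarrow_{\le b}\psi$ holds, for given marking predicates $\phi$ and $\psi$.*

*Each computation applies to arbitrary inhibitor arcs and to unbounded, dense parameter domains.*

Section 2 gives the background. Section 3 shows that runs of fast transitions have an exact summary in linear arithmetic. Section 4 builds a folding procedure on this summary, characterizes when it terminates, and proves termination on slow-finite nets. Section 5 derives the main theorem. To our knowledge, item 3 and the treatment of time divergence in item 2 are new even for nets with a finite parametric state-class graph.

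Section 6 shows that two other analyses offered in [1] admit no such guarantee. Reachability of clock predicates and reachability *within* a parametric time bound are undecidable on nets with a finite parametric state-class graph. Section 7 discusses related work, and Section 8 concludes.

## 2. Preliminaries

This section recalls PITPNs, their clock semantics, and their state classes.

### 2.1. Parametric time Petri nets with inhibitor arcs

A PITPN is a tuple $\mathcal N=\langle P,T,\Lambda,{}^\bullet(.),(.)^\bullet,{}^\circ(.),M_0,J,K_0\rangle$. Here $P$, $T$, and $\Lambda$ are finite sets of places, transitions, and parameters. The vectors ${}^\bullet t,\ t^\bullet,\ {}^\circ t\in\mathbb N^P$ give the input, output, and inhibitor arcs of $t$, and $M_0\in\mathbb N^P$ is the initial marking. We put $n=|T|$.

The firing interval of $t$ is $J(t)=[l_t,u_t]$. Its endpoints are affine expressions over $\Lambda$ with rational coefficients, except that $u_t$ may be $\infty$. The rational linear constraint $K_0$ implies $0\le l_t\le u_t$. A *valuation* $\pi$ is a rational solution of $K_0$, and $\pi(\mathcal N)$ is the instantiated net. When $\pi$ is clear, $l_t$ and $u_t$ denote their values under $\pi$.

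A transition $t$ is *enabled* at $M$ if $M\ge{}^\bullet t$, and *inhibited* if $M(p)\ge{}^\circ t(p)>0$ for some place $p$. It is *active* if it is enabled and not inhibited.

We use control graphs to treat a net and its products with finite automata in the same way.

**Definition 2.1 (Control graph).** A *control graph* $G$ is an effectively given, finitely branching graph with vertex set $V$ and finitely many initial vertices. Each vertex $v$ carries a marking $M_v$, and initial vertices carry $M_0$. Each edge has the form $e=(v,f,v')$, where $f$ is active at $M_v$ and $M_{v'}=M_v-{}^\bullet f+f^\bullet$. The edge *resets* the set
$$\rho(e)=\{f\}\cup\{t\mid M_v-{}^\bullet f\not\ge{}^\bullet t\}.$$
The *marking graph* has all markings as vertices and all possible edges.

We use the clock semantics of [1]. A *configuration* is a triple $(\pi,v,x)$ with $x\in\mathbb R^T$, where $0\le x_t\le u_t$ for all $t$ and $x_t=0$ for disabled $t$. There are two kinds of steps.

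- A *delay* $\delta\ge0$ adds $\delta$ to the clocks of the active transitions, provided that no upper bound is exceeded.
- A *firing* of $e=(v,f,v')$ requires $x_f\ge l_f$. It moves to $v'$ and sets the clocks in $\rho(e)$ to zero.

A *run* is a finite or infinite sequence of steps. It is *time-divergent* if its delays sum to infinity. The set $I$ consists of the configurations $(\pi,v,0)$ with $v$ initial. We write $X^*$ for the set of configurations reachable from a set $X$. The net is *bounded* if, over all valuations, finitely many markings are reachable.

### 2.2. Symbolic states and state classes

A set of configurations, or a relation on them, is *definable* if it involves finitely many vertices and is described at each of them by a formula of linear real arithmetic with rational coefficients. Definable sets correspond to finite sets of the constrained terms of [1] with concrete markings.

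By quantifier elimination, Boolean operations and projections are effective, and inclusion is decidable. A satisfiable linear formula has a rational solution, so the restriction to rational valuations does not affect these tests.

We call a set or relation *closed* if, for every fixed $\pi$, it is a finite union of closed polyhedra. Projections of closed polyhedra are closed polyhedra. Hence finite unions, compositions, and images preserve closedness.

The *box* of a configuration $(\pi,v,x)$ is the nonempty set of vectors $\theta$, indexed by the enabled transitions, such that
$$\max(0,l_t-x_t)\le\theta_t\le u_t-x_t .$$
The *firing domain* $D(X)$ is the set of triples $(\pi,v,\theta)$ such that $\theta$ lies in the box of some $(\pi,v,x)\in X$. It is definable if $X$ is.

The *state class* $C_\sigma$ of $\sigma\in T^*$ is the firing domain of the configurations of the marking graph reached from $I$ immediately after firing $\sigma$. This is the usual definition [5, 2, 6]. The *parametric state-class graph* has the nonempty classes as vertices, and edges $C_\sigma\xrightarrow{t}C_{\sigma t}$. Fixing $\pi$ gives the state-class graph of $\pi(\mathcal N)$.

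The next lemma is the standard fact behind state classes. We prove it because we need a version that preserves exact delays.

**Lemma 2.2.** *Fix $\pi$, and suppose that $D(X)\subseteq D(Y)$ under $\pi$. Let $X'$ and $Y'$ be the sets reached from $X$ and $Y$ by one given finite sequence of delays and edges. Then $D(X')\subseteq D(Y')$ under $\pi$. In particular, if the sequence can be executed from $X$, it can be executed from $Y$.*

*Proof.* It suffices to show that, for a single step, $D(X')$ is the image of $D(X)$ under a relation that does not depend on $X$.

For a delay $\delta$, the relation requires $\theta_t\ge\delta$ for all active $t$, and subtracts $\delta$ from these coordinates. If $\theta$ is in the box of $x$ and meets the requirement, then $\delta\le u_t-x_t$ for all active $t$. So the delay is allowed, and the resulting vector is in the new box. Conversely, adding $\delta$ to the active coordinates of a vector in the new box gives a vector in the old box that meets the requirement.

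For an edge $e=(v,f,v')$, the relation requires $\theta_f=0$. It keeps $\theta_t$ for $t\notin\rho(e)$, and chooses any value in $J(t)$ for the other transitions enabled at $v'$. The box of $x$ contains a vector with $\theta_f=0$ exactly when $x_f\ge l_f$. Since boxes are products of intervals, its image is then exactly the box of the successor. ∎

## 3. A symbolic semantics for runs of fast transitions

This section shows that arbitrarily long runs of fast transitions can be replaced by one symbolic step.

Partition $K_0$ into finitely many definable *cells*, according to which endpoints $l_t$ and $u_t$ are zero. Parameters never change during a run, so we can treat each cell separately and take the union of the answers. All procedures below work in one cell. There, a transition or edge is *slow* if its lower bound is positive, and *fast* otherwise.

Fast transitions still constrain time through their upper bounds. Moreover, the clocks of slow transitions keep running, or are suspended, while fast transitions fire. The summary must therefore retain all clock values.

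**Definition 3.1 (Tour).** A *tour* at a vertex $v$ is a pair $(H,d)$. Here $H$ is a finite strongly connected subgraph that contains $v$ and has only fast edges; it may consist of $v$ alone. The function $d$ assigns a time $d(w)\ge0$ to each vertex $w$ of $H$. Put
$$\rho(H)=\bigcup_{e\in H}\rho(e),\qquad d_t=\sum_{w\,:\ t\text{ active at }M_w}d(w).$$
The tour *applies* to $(\pi,v,x)$ if

- (T1) $d_t=0$ for every $t$ with $u_t=0$, and
- (T2) $x_t+d_t\le u_t$ for every $t\notin\rho(H)$.

Its *result* is $(\pi,v,x')$, where $x'_t=0$ for $t\in\rho(H)$ and $x'_t=x_t+d_t$ otherwise. Its *duration* is $\sum_w d(w)$.

A positive upper bound of a transition in $\rho(H)$ does not appear in these conditions. This is why no product of a parameter and a number of iterations arises.

**Theorem 3.2 (Exact acceleration).** *Let $G$ be a finite control graph. Let $\mathrm{Fast}_G$ be the set of tuples $(\pi,v,x,v',x',\tau)$ such that some run of duration $\tau$, firing only fast edges, leads from $(\pi,v,x)$ to $(\pi,v',x')$. Then $\mathrm{Fast}_G$ is effectively definable and closed.*

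*Proof.* By the two lemmas below, these tuples are exactly those obtained from alternating sequences of tours and fast edges with at most $(n+1)|V|$ tours. There are finitely many choices of subgraphs and edges for such a sequence. Within a cell, each choice gives a conjunction of non-strict linear inequalities in $\pi$, $x$, $x'$, $\tau$, and the times $d(w)$. We project away the latter and take the union. ∎

**Lemma 3.3.** *An applicable tour $(H,d)$ is realized by a run in $H$ that has the same result and duration and fires every edge of $H$.*

*Proof.* If $H$ has no edge, the tour is a delay. Otherwise, let $W$ be a closed walk from $v$ through all edges of $H$. Let $\tau$ be the duration of the tour, and choose an integer $k\ge1$ such that $2\tau/k\le u_t$ whenever $u_t>0$.

Traverse $W$ exactly $k+2$ times. The first and last traversals take no time. In each other traversal, wait $d(w)/k$ at one visit of each vertex $w$. All edges are fast, so only upper bounds need checking.

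A clock outside $\rho(H)$ grows to $x_t+d_t$, which is allowed by (T2). A clock in $\rho(H)$ keeps its initial value until it is reset in the first traversal. It is then reset in every traversal, so it stays at most $2\tau/k$. This suffices if $u_t>0$. If $u_t=0$, the clock never advances, by (T1). The last traversal leaves all clocks of $\rho(H)$ at zero. ∎

**Lemma 3.4.** *For every finite run of fast edges there is an alternating sequence of applicable tours and fast edges, with at most $(n+1)|V|$ tours, that has the same initial configuration, final configuration, and duration.*

*Proof.* For each clock that is reset during the run, mark the last firing that resets it. The marked firings cut the run into at most $n+1$ blocks. We keep the marked firings and transform each block as follows.

Let $v$ be the first vertex of the block. Take the part of the block up to and including the last stay at $v$. Its edges form a closed walk, and hence a strongly connected subgraph $H$. Replace this part by the tour $(H,d)$, where $d(w)$ is the total time that the part spends at $w$. If the block is not finished, keep its next edge and repeat. The tours of one block start at distinct vertices, so there are at most $|V|$ of them.

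Let $x$ and $y$ be the clock vectors at corresponding points of the old and new sequences. We show by induction that the new sequence is applicable and that $y\le x$. A kept edge is fast and resets the same clocks in both sequences.

For a tour, (T1) holds because the old run cannot let time pass while a transition with upper bound zero is active. A clock $t\notin\rho(H)$ gains exactly $d_t$ in the old run. Therefore $y_t+d_t\le x_t+d_t\le u_t$, which gives (T2) and preserves the inequality. A clock in $\rho(H)$ becomes zero in the new sequence, which also preserves it.

It remains to compare the final values. After the marked last reset of $t$, both clocks of $t$ are zero. If $t$ is never reset, they agree at the start. From that point on, no tour or edge resets $t$, and both clocks gain the same amounts. The total duration is unchanged by construction. ∎

## 4. A sound and complete accelerated folding method

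This section defines the folding procedures and proves that they terminate on slow-finite nets. We start with two examples in which ordinary folding fails. Both use initially marked places $p$ and $q$, an empty place $r$, a loop $t_1:p\to p$, and a transition $t_2:q\to r$.

**Example 4.1.** Let $J(t_1)=[1,1]$ and $J(t_2)=[0,\infty)$. There are three state classes. The marking $\{p,q\}$ has the domain $\theta_1=1\wedge\theta_2\ge0$, and $\{p,r\}$ has the domains $0\le\theta_1\le1$ and $\theta_1=1$.

After $k$ firings of $t_1$, however, the clocks are $x_1=0$ and $x_2=k$. The folding relation of [1] is inclusion between sets of clock states, so its search for an unreachable marking does not terminate. Thus the termination corollary of [1, Section 5.2] fails as stated. Comparing firing domains instead of clocks removes this problem.

**Example 4.2.** Let $J(t_1)=[0,a]$ and $J(t_2)=[1,1]$, with $a\ge0$. The sequence $t_1^kt_2$ is firable exactly when $(k+1)a\ge1$. Hence $r$ can be marked exactly when $a>0$. Any finite set of firing sequences misses all sufficiently small positive values of $a$. No procedure that collects its solutions from finitely many firing sequences is exact on this net, whatever subsumption it uses.

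### 4.1. The reachability procedure

Let $G$ be a possibly infinite control graph, and let $X$ be definable. The procedure $\mathrm{Reach}(X)$ sets $R_0=X$ and performs the following round for $k=0,1,\dots$

1. Let $G_k$ be the finite subgraph induced by the vertices that occur in $R_k$.
2. Let $R'_k$ be the image of $R_k$ under $\mathrm{Fast}_{G_k}$, ignoring durations.
3. Let $R_{k+1}$ consist of $R'_k$ and its successors under one firing of any edge of $G$.
4. If $D(R_{k+1})\subseteq D(R_k)$, return $R_k$.

Every round is effective by Theorem 3.2, and $R_k\subseteq R'_k\subseteq R_{k+1}$. Write $X^{\le L}$ for the set of configurations reachable from $X$ with at most $L$ slow firings and any number of fast ones.

**Theorem 4.3 (Soundness and completeness).**

1. *If $\mathrm{Reach}(X)$ returns $R$, then $R\subseteq X^*$ and $D(R)=D(X^*)$.*
2. *$\mathrm{Reach}(X)$ terminates if and only if $X^*$ involves finitely many vertices and $D(X^{\le L})=D(X^*)$ for some $L$.*

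*Proof.* (1) Each round adds at most one slow firing, so $R_k\subseteq X^{\le k}\subseteq X^*$. Every successor of $R_k$ under a delay or a firing belongs to $R_{k+1}$. Suppose that the test succeeds in round $k$. By Lemma 2.2, a set whose firing domain is contained in $D(R_k)$ keeps this property after one step. Since $X\subseteq R_k$, induction gives $D(X^*)\subseteq D(R_k)$.

(2) If the procedure returns $R_k$, then both conditions follow from (1), with $L=k$.

Conversely, assume both conditions, and consider the sets $R_k$ without the stopping test. A configuration reachable with $m$ firings lies in $R'_m$. Hence there is a $k_0$ such that $G_k$ contains all vertices of $X^*$ for every $k\ge k_0$. From then on, step 2 covers every run of fast edges from $R_k$. Induction on $i$ gives $X^{\le i}\subseteq R'_{k_0+i}$. Thus $D(R_{k_0+L+1})=D(X^*)$, and the test succeeds in that round at the latest. ∎

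Suppose that an exhaustive search with the folding of [1], or with inclusion of state classes, terminates. Then runs of bounded length cover $D(I^*)$, so $\mathrm{Reach}(I)$ terminates too.

The proof also works with $D$ replaced by the identity. That variant computes $I^*$ itself, and so supports clock predicates. It terminates whenever the exhaustive search of [1] does.

### 4.2. Folding for repeated firings

Let $G$ be finite, and let $\Gamma$ be a set of slow edges. Write $\mathrm{Fire}_\Gamma(X)$ for the successors of $X$ under one firing of an edge in $\Gamma$. The procedure $\mathrm{Recur}(G,\Gamma)$ computes
$$X_0=\mathrm{Reach}(I),\qquad X_{j+1}=\mathrm{Reach}(\mathrm{Fire}_\Gamma(X_j)),$$
and stops at the first $j$ such that $D(X_{j+1})=D(X_j)$.

Let $Y_j$ be the set of configurations reached from $I$ with at least $j$ firings from $\Gamma$. Then $Y_0=I^*$ and $Y_{j+1}=\mathrm{Fire}_\Gamma(Y_j)^*$. Lemma 2.2 and Theorem 4.3 give
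$$D(X_j)=D(Y_j)\tag{1}$$
for every $X_j$ that is computed.

**Theorem 4.4.** *Suppose that $\mathrm{Recur}(G,\Gamma)$ stops at $j$, and fix a valuation $\pi$.*

1. *If a vertex $v$ occurs in $X_j$ under $\pi$, then there are runs from $I$ to $v$ under $\pi$ with arbitrarily many firings from $\Gamma$. Otherwise, every such run has fewer than $j$ of them.*
2. *Some run from $I$ under $\pi$ has infinitely many firings from $\Gamma$ if and only if $X_j$ is nonempty under $\pi$.*

*Proof.* (1) By Lemma 2.2, $D(Y_i)$ determines $D(Y_{i+1})$. Hence $D(Y_i)=D(X_j)$ for all $i\ge j$, which gives both statements.

(2) Such a run shows that $Y_j$, and hence $X_j$, is nonempty under $\pi$.

For the converse, let $\mathcal R$ be the composition of $\mathrm{Fire}_\Gamma$ with the finitely many rounds that produced $X_{j+1}$. Then $X_{j+1}=\mathcal R(X_j)$. Both $\mathcal R$ and $X_j$ are closed, by Theorem 3.2. Moreover, $\mathcal R$ is the union of the effects of a set of sequences of delays and edges, each containing an edge of $\Gamma$. Lemma 2.2 therefore gives $D(\mathcal R^m(X_j))=D(X_j)$ for all $m$. So there are $\mathcal R$-chains of every finite length from $X_j$ under $\pi$.

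Let $c$ be the largest finite interval endpoint under $\pi$, and let $\kappa$ replace each clock $x_t$ by $\min(x_t,c)$. This changes a clock only if $u_t=\infty$ and the clock is past its lower bound. Thus two configurations with the same image under $\kappa$ allow the same steps, and their successors again have the same image.

The space $\Omega=V\times[0,c]^T$ is compact. The map $\kappa$ is affine on each of finitely many closed polyhedra that cover its domain. So, under $\pi$, the sets $\kappa(X_j)\subseteq\Omega$ and $\kappa(\mathcal R)\subseteq\Omega^2$ are topologically closed. Consider
$$A_m=\{y\in\Omega^{\mathbb N}\mid y_0\in\kappa(X_j),\ (y_i,y_{i+1})\in\kappa(\mathcal R)\text{ for all }i<m\}.$$
These sets are nonempty, closed, and decreasing. By compactness of $\Omega^{\mathbb N}$ they have a common element $y$.

Each pair $(y_i,y_{i+1})$ comes from a finite run with a firing from $\Gamma$. The end of one such run and the start of the next have the same image under $\kappa$, so their steps can be concatenated. The resulting infinite run starts in $X_j\subseteq I^*$. ∎

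### 4.3. Termination on slow-finite nets

**Definition 4.5 (Slow-finite net).** A PITPN is *slow-finite* if it is bounded and there is a $B\in\mathbb N$ such that, for every valuation $\pi$, one can delete at most $B$ vertices from the state-class graph of $\pi(\mathcal N)$ so that no remaining path has more than $B$ slow edges. Paths may repeat vertices, and the deleted vertices may depend on $\pi$.

**Proposition 4.6.** *A PITPN is slow-finite in each of the following cases.*

- *(a) Its parametric state-class graph is finite.*
- *(b) It is bounded, and every cycle of the marking graph on the reachable markings that contains an edge which is slow under some valuation also contains an edge $e$ with $\rho(e)=T$.*

*Proof.* (a) The net is bounded, and each class of $\pi(\mathcal N)$ is obtained from a parametric class by fixing $\pi$. Delete all classes.

(b) Let $B$ be the number of reachable markings. After an edge with $\rho(e)=T$ all clocks are zero, so the class is determined by the marking. Delete these classes, of which there are at most $B$. A remaining path has no edge with $\rho(e)=T$. If it had $B+1$ slow edges, two of them would start at the same marking. This would give a cycle that violates the assumption. ∎

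The net of Example 4.2 satisfies (b) but not (a). So slow-finiteness is strictly weaker than the hypothesis of [1].

**Theorem 4.7 (Termination).** *Let $\mathcal N$ be slow-finite. Then $\mathrm{Reach}(I)$ terminates on the marking graph. Moreover, $\mathrm{Recur}(G,\Gamma)$ terminates for every finite control graph $G$ and every set $\Gamma$ of slow edges.*

*Proof.* Let $G$ be finite, and put $L=(B+2)(B|V|+1)$. This number does not depend on the valuation.

Fix $\pi$. Let $\Pi$ be the product of $G$ with the state-class graph of $\pi(\mathcal N)$, synchronized on transitions. A path of $G$ from an initial vertex can be executed under $\pi$ exactly when it lifts to $\Pi$ from the initial class. By Lemma 2.2, the firing domain of the configurations reached along the path, allowing a final delay, depends only on the last vertex of this lift.

*Claim.* For any set $\Gamma'$ of slow edges, a path of $\Pi$ with at least $L$ edges from $\Gamma'$ has a closed subpath containing an edge from $\Gamma'$.

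Call a vertex of $\Pi$ a *checkpoint* if its class is deleted in Definition 4.5. There are at most $B|V|$ checkpoints. Cut the path into $B|V|+1$ pieces, each with at least $B+2$ edges from $\Gamma'$. In each piece, the part ending with the $(B+1)$-th such edge visits a checkpoint. This visit is followed by another edge from $\Gamma'$ in the same piece. Two pieces must give the same checkpoint, which proves the claim.

*Each call of $\mathrm{Reach}$ terminates.* By Theorem 4.3, Lemma 2.2, and (1), it suffices to show $D(X^*)=D(X^{\le L})$ for $X=I$ and for $X=\mathrm{Fire}_\Gamma(Y_j)$.

A configuration of $X^*$ is reached along a path $\sigma\sigma'$. In the first case $\sigma$ is empty. In the second case it has at least $j+1$ edges from $\Gamma$ and ends with one of them. Apply the claim, with $\Gamma'$ the set of all slow edges, to the lift of $\sigma'$. Removing closed subpaths gives a path $\sigma''$ with fewer than $L$ slow edges and the same endpoints in $\Pi$. The configurations reached along $\sigma\sigma''$ belong to $X^{\le L}$. They have the same firing domain as those reached along $\sigma\sigma'$.

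*The outer loop terminates.* Apply the claim with $\Gamma'=\Gamma$ to a path with at least $L$ edges from $\Gamma$. Repeating the closed subpath gives a path with more such edges and the same last vertex in $\Pi$. Hence $D(Y_L)\subseteq D(Y_{L+1})$. The reverse inclusion is immediate, so by (1) the loop stops at some $j\le L$.

Finally, $\mathcal N$ is bounded, so $I^*$ lies in a finite subgraph of the marking graph. The argument above for that subgraph establishes the conditions of Theorem 4.3(2) for the marking graph. ∎

## 5. Parameter synthesis and symbolic model checking

This section proves the three parts of the main theorem. A *marking predicate* is any decidable property of markings.

### 5.1. Reachability and safety

**Corollary 5.1.** *For a slow-finite PITPN and a marking predicate $\psi$, the sets of valuations satisfying $\exists\mathrm F\,\psi$ and $\forall\mathrm G\,\neg\psi$ are effectively definable.*

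*Proof.* The set $R=\mathrm{Reach}(I)$ can be computed by Theorem 4.7. By Theorem 4.3, it contains exactly the reachable pairs of a valuation and a marking. Keep the markings that satisfy $\psi$ and project onto the parameters. For safety, take the complement in $K_0$. ∎

This computation also yields the finite subgraph $G_{\mathcal N}$ of the marking graph induced by the reachable markings. Every run of the net from $I$ stays in $G_{\mathcal N}$.

### 5.2. LTL over time-divergent runs

The *trace* of a time-divergent run is its sequence of markings: the initial one, followed by one for each firing. If the run fires only finitely often, its last marking is repeated forever.

**Theorem 5.2 (LTL synthesis).** *For a slow-finite PITPN and an LTL formula $\Phi$ over marking predicates, the set of valuations under which every time-divergent run from $I$ satisfies $\Phi$ is effectively definable.*

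*Proof.* Let $\mathcal A$ be a Büchi automaton for $\neg\Phi$ [19]. We form a finite control graph $G$ with vertices $(M,q,\beta)$, where $M$ is in $G_{\mathcal N}$, $q$ is a state of $\mathcal A$, and $\beta$ is a bit. The initial vertices are $(M_0,q,0)$ with $q$ initial.

An edge of $G$ follows an edge of $G_{\mathcal N}$ while $\mathcal A$ reads the source marking. Put $\beta^+=1$ if $\beta=1$ or $q$ is accepting, and $\beta^+=0$ otherwise. If the edge is slow and $\beta^+=1$, it belongs to $\Gamma$ and the new bit is $0$. Otherwise the new bit is $\beta^+$. A path has infinitely many edges from $\Gamma$ exactly when it has infinitely many slow edges and visits accepting states infinitely often.

By Theorem 4.7, $\mathrm{Recur}(G,\Gamma)$ stops at some $j$. We claim that a time-divergent run under $\pi$ has an accepted trace exactly when one of the following holds under $\pi$.

- (i) Some vertex $(M,q,\beta)$ occurs in $X_0$ such that every transition active at $M$ has upper bound $\infty$, and $\mathcal A$ accepts $M^\omega$ from $q$.
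- (ii) Some vertex $w$ occurs in $X_0$ and lies in a strongly connected subgraph $H$ of fast edges, with at least one edge and an accepting state, such that every $t$ active at $M_w$ satisfies
$$u_t=\infty\quad\text{or}\quad\bigl(t\in\rho(H)\text{ and }u_t>0\bigr).$$
- (iii) $X_j$ is nonempty.

Condition (i) describes the accepted divergent runs with finitely many firings.

Consider an accepted divergent run with infinitely many firings, only finitely many of which are slow. The edges of $G$ taken infinitely often form a strongly connected subgraph $H$ of fast edges with an accepting state. The run spends infinite total time at some vertex $w$ of $H$. Let $t$ be active at $M_w$. Then $u_t>0$. If $t\notin\rho(H)$, its clock is eventually never reset and grows without bound, so $u_t=\infty$. Hence (ii) holds.

Conversely, assume (ii). The tour on $H$ that spends one time unit at $w$ and none elsewhere applies to every configuration at $w$. By Lemma 3.3, repeating it gives an accepted divergent run.

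Finally, a run with infinitely many slow firings is always divergent. Indeed, some slow transition $f$ fires infinitely often, and consecutive firings of $f$ are at least $l_f>0$ apart. By Theorem 4.4(2), an accepted run of this kind exists exactly when (iii) holds.

Each condition is a finite disjunction of projections of $X_0$ or $X_j$ onto the parameters. The required set is the complement of their union in $K_0$. ∎

### 5.3. Response times and parametric deadlines

A *timer graph* is a finite control graph with a partition $V=V_1\uplus V_2$ and a set $F\subseteq V_2$, such that no edge leads from $V_2$ to $V_1$. The *measured time* of a finite run is the time it spends in $V_2$. We do not store this time in the folded states.

**Theorem 5.3 (Maximal durations).** *Let $\mathcal N$ be slow-finite, let $G$ be a timer graph, and let $\rhd$ be $>$ or $\ge$. The set of pairs $(\pi,b)$ such that some run from $I$ under $\pi$ ends in $F$ with measured time $\rhd\,b$ is effectively definable.*

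*Proof.* Let $\Gamma$ be the set of slow edges inside $V_2$. By Theorem 4.7, $\mathrm{Recur}(G,\Gamma)$ stops at some $j$. Let $U$ be the definable set of valuations under which a vertex of $F$ occurs in $X_j$.

Let $\pi\in U$. By Theorem 4.4(1), there are runs ending in $F$ with an arbitrarily large number $m$ of firings from $\Gamma$. Such a run fires some slow transition $f$ at least $m/n$ times inside $V_2$. Its measured time is therefore at least $(m/n-1)\,l_f$. The measured times are thus unbounded, and $(\pi,b)$ belongs to the set for every $b$.

Let $\pi\notin U$. Then every run ending in $F$ has fewer than $j$ slow firings inside $V_2$. Let $E$ consist of the initial configurations in $V_2$, together with the successors of $X_0$ under the edges from $V_1$ to $V_2$. Since $D(X_0)=D(I^*)$, the set $E$ has the same firing domain as the set of all configurations at which runs from $I$ enter $V_2$. By Lemma 2.2, these two sets allow the same sequences of delays and edges under $\pi$.

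Consequently, the measured times under $\pi$ are exactly the durations of runs from $E$ to $F$ with fewer than $j$ slow firings. Such a run consists of at most $j$ runs of fast edges, separated by single slow firings. By Theorem 3.2, these durations form a definable set $S$ of pairs $(\pi,\tau)$. The answer is
$$\pi\in U\ \vee\ \exists\tau\,\bigl((\pi,\tau)\in S\wedge\tau\rhd b\bigr).\qquad∎$$

We interpret bounded response as in the test of [1, Section 6.4]. The property $\phi\rightsquigarrow_{\le b}\psi$ is violated when a finite run visits a $\phi$-marking and, from that marking on, lets more than $b$ time units pass without a $\psi$-marking. The *worst-case response time* is the supremum of the lengths of such $\psi$-free periods. Similarly, $\forall\mathrm F_{[0,b]}\psi$ is violated when a run from $I$ avoids $\psi$ for more than $b$ time units.

**Corollary 5.4.** *For a slow-finite PITPN and marking predicates $\phi$ and $\psi$, the set of pairs $(\pi,b)$ satisfying any one of*
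$$\phi\rightsquigarrow_{\le b}\psi,\qquad\forall\mathrm F_{[0,b]}\,\psi,\qquad\exists\mathrm F_{[b,\infty)}\,\psi$$
*is effectively definable. The worst-case response time is a computable piecewise affine function of $\pi$, with finitely many pieces and possibly infinite values.*

*Proof.* For bounded response, let $V_1$ be a copy of $G_{\mathcal N}$, and let $V_2=F$ be a copy of its $\neg\psi$-part. Duplicate each edge into a marking satisfying $\phi\wedge\neg\psi$ as an edge from $V_1$ to $V_2$. The copy of $M_0$ in $V_1$ is initial, and so is its copy in $V_2$ if $M_0$ satisfies $\phi\wedge\neg\psi$. Theorem 5.3 with $>$ gives the violations.

For $\forall\mathrm F_{[0,b]}\psi$, take $V_1=\emptyset$, let $V_2=F$ be the $\neg\psi$-part, and again use $>$ to obtain the violations. For $\exists\mathrm F_{[b,\infty)}\psi$, take $V_1=\emptyset$, let $V_2$ be all of $G_{\mathcal N}$, let $F$ be its $\psi$-markings, and use $\ge$.

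The worst-case response time is the supremum of the violated deadlines, so its graph is definable. A definable function is piecewise affine, by quantifier elimination. ∎

**Example 5.5.** In the net of Example 4.2, change $J(t_2)$ to $[0,1]$. There are now only two parametric state classes. With $k$ firings of $t_1$, the marking of $r$ can be postponed until time $\min(1,(k+1)a)$. Hence no search of bounded depth finds all valuations that violate the deadline $1/2$.

On the cell $a>0$, a single tour on the loop $t_1$ realizes every duration in $[0,1]$. On the cell $a=0$, condition (T1) allows only duration zero. So, for $b\ge0$, the solution of $\forall\mathrm F_{[0,b]}(r\ge1)$ is $a=0\vee b\ge1$.

## 6. Limits of the finite-graph hypothesis

This section shows that the main theorem cannot be extended to clock predicates, or from maximal to minimal durations. This holds even under the stronger hypothesis of [1].

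**Theorem 6.1.** *The following problems are undecidable for 1-safe PITPNs whose parametric state-class graph is finite.*

1. *For a net without parameters, a marking predicate $\psi$, and a transition $z$: is a configuration satisfying $\psi\wedge x_z\le0$ reachable?*
2. *For a net with one parameter $b$ and a marking predicate $\psi$: does $\exists\mathrm F_{[0,b]}\psi$ hold for some value of $b$?*

*Proof.* We reduce from the halting problem for two-counter machines [25]. The instructions are increments, decrements that block at zero, and zero tests that block otherwise. After each instruction, the net may change its counters arbitrarily, at a cost in time. This keeps the state-class graph finite, while the query selects the runs of cost zero.

*Register programs.* There are four registers, $A_1,A_2,R,S$, with values in $[0,1]$. Initially they all equal $1$. A program is a finite graph with two kinds of locations.

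- At a *wait* $\mathsf w(U)$, any time $d$ may pass. It is subtracted from the registers in $U$, which must remain nonnegative. Some waits are *costly*, written $\overline{\mathsf w}(U)$.
- A *check* $r!$ takes no time. It requires $r=0$ and sets $r$ to $1$.

*The net.* Each location is a place, and the initial location is marked. Each register $r$ has a marked place $\mathit{on}_r$, an empty place $\mathit{hit}_r$, and a transition $t_r:\mathit{on}_r\to\mathit{hit}_r$ with interval $[1,1]$. This transition is inhibited by every location other than the checks $r!$ and the waits whose set contains $r$. The value of $r$ is $1-x_{t_r}$.

An arc $q\to q'$ leaving a wait becomes a transition with interval $[0,\infty)$, inhibited by every hit place. An arc leaving a check $r!$ becomes a transition $q+\mathit{hit}_r\to q'+\mathit{on}_r$ with interval $[0,\infty)$. Each check also has an *abort* transition with interval $[0,0]$, which removes its token. This prevents time from passing at a check.

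Finally, an observer transition $z$ moves a token from a private place $\mathit{unpaid}$ to a private place $\mathit{paid}$. For (1), it has interval $[0,\infty)$ and is inhibited by all locations that are not costly. For (2), it has interval $[b,\infty)$ and is inhibited by all costly locations. The net is 1-safe.

If an abort fires, or some $t_r$ fires at a wait, then no further location is entered and at most five more firings occur. All other runs follow the program semantics, and every program execution is realized by a run.

*The simulation.* A counter with value $c$ is stored in a register $A\in\{A_1,A_2\}$ as $2^{-c}$. Each block below starts with $A=v$ and $R=S=1$, and ends with $R=S=1$. Its checks force the listed durations.

| Block | Locations, in order | Durations of the waits | Effect |
|---|---|---|---|
| zero | $\mathsf w(A,R)\ A!\ R!$ | $v=1$ | requires $v=1$ and keeps it |
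| dec | $\mathsf w(A,R)\ A!\ \ \mathsf w(A,R,S)\ R!\ \ \mathsf w(A,R)\ A!\ \ \mathsf w(R,S)\ S!\ \ \mathsf w(A,R)\ R!$ | $v,\ 1-v,\ v,\ v,\ 1-2v$ | requires $v\le\frac12$; $A:=2v$ |
| inc | $\mathsf w(A,R)\ \ \mathsf w(R,S)\ R!\ \ \mathsf w(A,R,S)\ A!\ S!\ \ \mathsf w(A,R)\ R!$ | $d,\ 1-d,\ v-d=d,\ 1-d$ | $A:=v/2$ |
| blur | $\overline{\mathsf w}(A)\ \ \mathsf w(A,R)\ A!\ \ \overline{\mathsf w}(R)\ \ \mathsf w(A,R)\ R!$ | $e,\ v-e,\ e',\ 1-v+e-e'$ | $A:=v-e+e'$ |

A blur block leaves $A$ unchanged if its costly waits take no time. With $e=v$, it can produce any value $e'\in[0,1]$.

Each machine state becomes a wait $\mathsf w(\emptyset)$, and the initial state is the initial location. Each instruction becomes a path between two such locations. It consists of the block of the instruction, followed by blur blocks for $A_1$ and $A_2$. The machine halts exactly when the halting location is reachable with no time spent in costly waits.

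*The state-class graph is finite.* Let $\sigma$ be a firing sequence, executable under some valuation, that ends by completing an instruction. At the initial location, all active transitions have upper bound $\infty$ and no register is running. We can therefore lengthen the first delay arbitrarily. In variant (2), this makes $\sigma$ executable for every $b$, with the lower bound of $z$ reached during the first delay.

We can also choose the durations in the last two blur blocks so that $A_1$ and $A_2$ take any values in $[0,1]$, without changing $\sigma$. Hence $C_\sigma$ does not constrain $b$, and it is a product of intervals: $[0,1]$ for $t_{A_1}$ and $t_{A_2}$, $\{1\}$ for $t_R$ and $t_S$, and $[0,\infty)$ for the other enabled transitions. This class is determined by its marking.

Each instruction is a finite path, and $z$ fires at most once. So every class is reached from one of these finitely many classes, or from the initial class, by a firing sequence of bounded length. The graph is therefore finite.

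*The queries.* For (1), let $\psi$ say that the halting location and $\mathit{unpaid}$ are marked. Then $x_z$ is the total time spent in costly waits. Thus $\psi\wedge x_z\le0$ is reachable exactly when the machine halts.

For (2), let $\psi$ say that the halting location and $\mathit{paid}$ are marked. A run reaching $\psi$ spends at least $b$ time units outside costly waits. If its duration is at most $b$, it spends no time in them, so the machine halts. Conversely, if the machine halts, take $b$ to be the rational duration of an exact simulation, and fire $z$ at its end. ∎

## 7. Related work

**Folding and state classes.** The closest work is that of Arias et al. [1], whose clock semantics we use. Escobar, López-Rueda, and Olarte [12] develop folding for narrowing with SMT constraints. State classes go back to Berthomieu and co-authors [5], and were extended to stopwatches and parameters in [4, 2]. Lemma 2.2 and the preservation of untimed firing sequences are classical. It is also known that classes based on clocks need a relaxation when intervals are unbounded [7]. Example 4.1 is an instance of that phenomenon.

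**Termination of parameter synthesis.** Termination can be obtained by restricting to bounded integer parameters [8, 6], or by computing a dense under-approximation on a bounded domain [9]. Extrapolation [10] and zone merging [11] reduce the symbolic state space while keeping reachability synthesis exact. These methods collect solutions from finitely many symbolic paths, and so cannot return the exact answer to Example 4.2.

**Acceleration.** Reachability relations of timed automata without parameters are definable in an additive theory [13], and certain cycles can be accelerated exactly [14]. Section 3 draws on three earlier ideas. Cutting a run at clock resets and merging delays at equal locations is used by Brihaye et al. [15] for time-bounded reachability in hybrid automata. Dividing time into many short rounds is used for multi-mode systems [16]. Runs without delay underlie the synthesis result of André, Lime, and Ramparison [17] for automata with only upper-bound invariants. Our summary retains all clock values, so it can be composed with firings that have positive lower bounds.

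**Liveness and durations.** The procedure $\mathrm{Recur}$ is a forward nested fixpoint in the style of [18]. Condition (ii) of Theorem 5.2 is related to the analysis of blocking clocks and zero checks in timed automata [20]. For parametric timed automata, LTL synthesis is available for bounded integer parameters [21], and there are semi-algorithms for non-Zeno and accepting cycles [22, 23]. Minimal and maximal delays are both computable for ordinary timed automata [24]. Theorems 5.3 and 6.1 separate these two problems for PITPNs with a finite parametric state-class graph.

**Undecidability.** Parametric time-bounded reachability is known to be undecidable for bounded nets [6], as is reachability for bounded stopwatch nets [4]. Theorem 6.1 adds the requirement that the state-class graph be finite. The encoding of counters by powers of two is standard [26]; the blur blocks provide the finiteness.

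## 8. Concluding remarks

We have given an accelerated folding method for PITPNs with closed intervals and a concrete initial marking, and characterized exactly when its reachability procedure terminates. It terminates on all slow-finite nets, which strictly include the nets with a finite parametric state-class graph. For properties of markings on these nets, it gives exact synthesis for reachability, LTL over time-divergent runs, and parametric response deadlines. Clock predicates and parametric time-bounded reachability cannot be added to this list.

We have not implemented the procedures, and we make no claim about their efficiency. They need only finite graph operations and quantifier elimination for linear real arithmetic, so an implementation in the framework of [1] is a natural next step. Termination guarantees for parametric initial markings and for nested timed formulas remain to be studied.
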